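# Stable Top-$m$ Selection with Adaptive Cuts and Application to Multi-player Bandits without Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case price of forbidding communication in stochastic multi-player bandits. For $m$ players it is a factor $\sqrt m$ in minimax regret, up to logarithms. For every number of arms $K>m$, we give a strategy with no communication and, with high probability, no collisions, whose regret is within $\tilde O(\sqrt m)$ of the centralized optimum. We also show that with $K=m+1$ arms every communication-free strategy has regret $\Omega(\sqrt{mT})$, whereas a central controller achieves $\tilde O(\sqrt T)$. The strategy borrows a principle from private top-$k$ selection: cut the ranking at a data-dependent position, and act on the result only after testing that it is stable. The same strategy gives the minimax regret of the full-feedback game for all $m$ and $K$, again up to logarithms.

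## 1 Introduction

The multi-player bandit problem (Liu and Zhao, 2010; Anandkumar et al., 2011) is a basic model of decentralized learning. In each of $T$ rounds, $m$ cooperating players choose among $K$ arms, and players who choose the same arm earn nothing. A recurring question is how much they lose by lacking a central controller (Besson and Kaufmann, 2018; Boursier and Perchet, 2019). If collisions affect what the players observe, they can use collisions to send messages. We study the model that excludes this, so that no information passes between players.

Bubeck, Budzinski and Sellke (2021) showed that regret $O(mK^{11/2}\sqrt{T\log T})$ is possible in this model. That exceeds the centralized rate by a large polynomial factor, and it left open whether any polynomial loss is necessary.

The difficulty is that players with different samples must make compatible choices. Suppose that $m=5$ and the sorted means are
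$$[\,0.9,\ 0.9,\ 0.8\ \mid\ 0.5,\ 0.5,\ 0.5,\ 0.5\ \mid\ 0.1\,].$$
The players' empirical top-5 sets will keep disagreeing. They soon agree on the top 3 and the top 7, and can then fill the two open places in a shared order. Zhu and Wang (2022) use this principle for differential privacy. They choose $k$ where the ranking has a gap, certify by propose-test-release that the top-$k$ set is the same on all neighboring inputs, and release that set without noise. For us, the neighboring inputs are the estimates of the other players.

A large gap need not exist, and waiting for the whole set to become stable costs polynomial factors. We therefore ask only for a *soft* gap: the number of arms near the cut should be small compared with the cut's distance in rank from $m$. We then let each player test only its own moves.

Write $h=K-m$ for the number of spare arms and $n=\min\{m,h\}$. We make three contributions.

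1. We give a collision-free, communication-free strategy with regret $\tilde O(\sqrt{mhnT})$. This is $\sqrt m$ times the centralized rate $\tilde\Theta(\sqrt{hnT})$, for all $m$ and $K$.
2. We prove that every communication-free strategy has regret $\Omega(\sqrt{mhT})$. Hence the factor $\sqrt m$ is necessary when the number of spare arms is bounded.
3. We show that the minimax regret with full feedback is $\tilde\Theta(n\sqrt T)$, for all $m$ and $K$.

| Setting (logarithms omitted) | Bubeck et al. (2021) | Our upper bound | Our lower bound |
|---|---|---|---|
| Bandit feedback | $nK^{11/2}\sqrt T$ | $n\sqrt{KT}$ | $\sqrt{nKT}$ |
| Bandit feedback, $K=m+1$ | $m^{11/2}\sqrt T$ | $\sqrt{mT}$ | $\sqrt{mT}$ |
| Full feedback | $nK^4\sqrt T$ | $n\sqrt T$ | $n\sqrt T$ |

The table uses $nK/2\le mh\le nK$.

**Related work and novelty.** Many algorithms communicate through deliberate collisions, including those of Boursier and Perchet (2019), Huang et al. (2022) and Gan (2026). They do not apply to our model. Bubeck and Budzinski (2020) introduced collision-free learning for two players and three arms, and proved an $\Omega(\sqrt{T\log T})$ lower bound under full feedback. Liu and Sellke (2022) characterized gap-dependent regret up to factors polynomial in $K$ and $\log T$. To our knowledge, no polynomial separation between centralized and communication-free minimax regret was known.

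The closest work is Bubeck et al. (2021). From it we take random decision boundaries, safety margins that grow with depth, and the use of assignments that are compatible at consecutive depths. In their strategy, one close decision stops the refinement for everybody. Propose-test-release is due to Dwork and Lei (2009). Our matching routine is the multi-round balls-to-bins scheme of Berger et al. (2022). What we add is the soft-gap analysis, the test of individual moves, a way for players to certify each other's sampling rates, and the lower bound.

## 2 Preliminary

There are $m$ players, $K>m$ arms with unknown means $p\in[0,1]^K$, and a horizon $T\ge K$. The players know $m$, $K$, $T$ and their own indices, and they share a source of randomness. A player who pulls arm $a$ observes a Bernoulli$(p_a)$ sample, independent across players and rounds. It earns this sample only if nobody else pulls $a$, and it is not told about collisions. This is the model of Liu and Sellke (2022).

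Sort the means as $p_{(1)}\ge\dots\ge p_{(K)}$, breaking ties in a fixed way. The *rank* of an arm is its position in this list. The regret is $T\sum_{j\le m}p_{(j)}$ minus the expected total earnings.

**Definition 1 (Minimax regrets).** $\mathsf{Dec}$ is the minimax regret of this game. $\mathsf{Full}$ is the minimax regret when, after each round, each player observes its own independent sample of every arm. $\mathsf{Cen}$ is the minimax regret of a single controller who pulls $m$ distinct arms per round and observes their samples. The *price of no communication* is $\mathsf{Dec}/\mathsf{Cen}$.

**Symbols and notations.** Besides $h=K-m$ and $n=\min\{m,h\}$, we use
$$L=\lceil\ln KT\rceil,\qquad D=\lceil\log_2KT\rceil+4,\qquad N(x)=|\{a:p_a\ge x\}|.$$
Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and a tilde hides powers of $L$.

The lower bounds use the divergence decomposition and Pinsker's inequality in the following form (Lattimore and Szepesvári, 2020, Chapters 14–15).

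**Lemma 2 (Change of measure).** Let a learner sample arms adaptively until a bounded stopping time. Let $P,P'$ be the laws of its history under means $p,p'$ that lie in $[1/4,3/4]$ wherever they differ. Then
$$\mathrm{KL}(P\|P')\le 6\sum_a(p_a-p'_a)^2\,\mathbb E_P[\text{number of samples of }a],$$
and $|P(E)-P'(E)|\le\sqrt{\mathrm{KL}(P\|P')/2}$ for every event $E$.

**Motivation of a local test.** A private algorithm whose stability test fails can return $\perp$. A player must still pull an arm. We therefore build a sequence of increasingly accurate assignments, and a player whose test fails stays where the previous assignment put it. We must ensure that nobody else moves onto that arm, and that few other players are held up.

## 3 Methods

Section 3.1 chooses the cuts, and Section 3.2 turns them into assignments. Both describe an ideal process defined from the true means. Section 3.3 shows how players follow this process using estimates. Section 3.4 shows that the resulting play produces good enough estimates.

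### 3.1 Choose the cuts adaptively

We run a randomized binary search for $p_{(m)}$. Once, before play starts, draw shared independent $\xi_1,\dots,\xi_D$ uniformly from $[\frac12-\frac1D,\frac12+\frac1D]$. Start from $I_0=[0,2)$. Given $I_{\ell-1}=[\alpha_{\ell-1},\beta_{\ell-1})$ of width $\Gamma_{\ell-1}$, stage $\ell$ cuts at
$$\tau_\ell=\alpha_{\ell-1}+\xi_\ell\Gamma_{\ell-1}.$$
If $N(\tau_\ell)\ge m$, the stage *goes up* and $I_\ell=[\tau_\ell,\beta_{\ell-1})$. Otherwise it *goes down* and $I_\ell=[\alpha_{\ell-1},\tau_\ell)$.

Thus $N(\beta_\ell)<m\le N(\alpha_\ell)$ and $p_{(m)}\in I_\ell$. Each stage multiplies the width by at most $\frac12(1+\frac2D)$, so
$$2^{k-\ell}\,\Gamma_k\le e^2\,\Gamma_\ell\quad(\ell\le k),\qquad \Gamma_D\le\frac1{KT}.\tag{1}$$

The top $N(\beta_\ell)$ arms belong to the optimal set, leaving $m_\ell=m-N(\beta_\ell)\ge1$ places open. Put $n_\ell=\min\{m_{\ell-1},h\}$. Both sequences are non-increasing, and $n_1=n$.

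To measure the gap at a cut, let $r_\ell>0$ be any radius determined by $\xi_1,\dots,\xi_{\ell-1}$. Define
$$F_\ell=\{a:\tau_\ell-r_\ell\le p_a<\tau_\ell+r_\ell\},\qquad
f_\ell=\begin{cases}N(\tau_\ell)-m+1&\text{if stage $\ell$ goes up,}\\ m-N(\tau_\ell)&\text{if it goes down,}\end{cases}$$
and $\rho_\ell=\min\{1,|F_\ell|/f_\ell\}$. A small $\rho_\ell$ is what we mean by a soft gap.

**Lemma 3 (Soft gaps are typical).**

(a) $\mathbb E[\rho_\ell\mid\xi_1,\dots,\xi_{\ell-1}]\le 8DL\,r_\ell/\Gamma_{\ell-1}$.

(b) Suppose $\rho_\ell\le1/2$. If the stage goes up, all arms of $F_\ell$ have rank greater than $m$. If it goes down, all have rank less than $m$.

*Proof.* Write $u=|F_\ell|$ and $f=f_\ell$. The ranks of $F_\ell$ lie in $[N(\tau_\ell)-u+1,\,N(\tau_\ell)+u]$. This interval is $[m+f-u,\,m+f+u-1]$ if the stage goes up, and $[m-f-u+1,\,m-f+u]$ if it goes down. This proves (b).

In both cases each such rank $j$ has $|j-m|+1\le f+u$. Hence
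$$\frac{\rho_\ell}2\le\frac u{f+u}\le\sum_{a\in F_\ell}\frac1{|\mathrm{rank}(a)-m|+1}.$$
The conditional density of $\tau_\ell$ is at most $D/(2\Gamma_{\ell-1})$, so each arm lies in $F_\ell$ with probability at most $Dr_\ell/\Gamma_{\ell-1}$. Finally, $\sum_{j\le K}1/(|j-m|+1)\le4L$. ∎

### 3.2 From an adaptive cut to a fixed $m$

In every round the players draw a fresh, shared, uniformly random *priority order* on the arms.

A *table* $z$ has one bit $z_{a,\ell}$ for each arm and stage, read as the assertion "$p_a\ge\tau_\ell$". The true table is $z^*$. Other tables need not be consistent with any vector of means. Each endpoint of $I_\ell$ is a cut or one of $0$ and $2$, and we let every table assert $0\le p_a<2$.

The *tier* of arm $a$ at stage $\ell$ is 2 if $z$ asserts $p_a\ge\beta_\ell$. Otherwise it is 1 if $z$ asserts $p_a\ge\alpha_\ell$, and 0 if not. Sort the arms by decreasing tier, breaking ties by priority, and let $S_\ell(z)$ be the first $m$ arms. Then $S_0$ depends only on the priorities. The set $S_\ell:=S_\ell(z^*)$ consists of the top $N(\beta_\ell)$ arms, padded with arms whose means lie in $I_\ell$.

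To pass from one set to the next, we match departing arms to arriving arms. Appendix A proves the following lemma.

**Lemma 4 (Stable matching).** There is a randomized rule that assigns a perfect matching to every pair $(A,B)$ of disjoint, equally large sets of arms, and a number $M=O(L^2)$, with the following property. Fix $(A,B)$. With probability at least $1-(KT)^{-2}$, for every set $Z$ of arms, all but $5M|Z|$ arms have the same partner, or no partner, across all inputs that agree with $(A,B)$ outside $Z$.

The rule's randomness is shared and drawn afresh each round. Apply the rule to $A=S_{\ell-1}(z)\setminus S_\ell(z)$ and $B=S_\ell(z)\setminus S_{\ell-1}(z)$. Let $\pi_\ell^z$ be the involution that exchanges partners and fixes all other arms, and write $\pi_\ell=\pi_\ell^{z^*}$.

Each round, a shared uniformly random bijection gives every player a starting arm $a_0\in S_0$. The player's *trajectory* is $a_\ell=\pi_\ell(a_{\ell-1})$. At each stage $\ell$, the $m$ trajectories occupy the $m$ distinct arms of $S_\ell$.

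### 3.3 Stable selection by propose-test-release

A *box* is the set of all tables that agree with some *pinned* bits.

**Definition 5 (Settled arms).** Every arm is $0$-settled on a box $Q$. An arm $a$ is $\ell$-settled on $Q$ if $\pi_\ell^z(a)$ is the same arm $b$ for all $z\in Q$, and both $a$ and $b$ are $(\ell-1)$-settled on $Q$.

If $a$ is $\ell$-settled then so is $b$, and both are $k$-settled for every $k\le\ell$. The property depends only on the bits of stages $1,\dots,\ell$, and pinning more bits preserves it.

The algorithms take a *radius* $\varepsilon$, a function of the form $\varepsilon(x)=c$ or $\varepsilon(x)=c/\sqrt x$ with $c>0$. They use the margins $\lambda_g=8D(1+1/D)^g$, which lie in $[8D,8eD]$ for $g\le D$.

> **Algorithm 1: Certify$(g)$**
>
> **Input:** the player's estimates $\hat p$ and the radius $\varepsilon$.
>
> 1. Set $\hat n=n$ and start the search from $[0,2)$.
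> 2. For $\ell=1,\dots,g$:
>    - Compute $\tau_\ell$ from the current interval and $\xi_\ell$.
>    - For each $a$ with $|\hat p_a-\tau_\ell|>\lambda_g\,\varepsilon(\hat n)$, pin bit $(a,\ell)$ to $\mathbf 1\{\hat p_a\ge\tau_\ell\}$.
>    - Among the bits of stage $\ell$, let $N^-$ count those pinned to 1 and $N^+$ those not pinned to 0.
>    - If $N^-\ge m$, go up. If $N^+<m$, go down and set $\hat n=\min\{h,m-N^+\}$. If neither holds, **return** $\perp$.
> 3. **Return** the intervals found and the box of pinned bits.

> **Algorithm 2: StableAssign** (one player, one round)
>
> 1. Let $a$ be the player's starting arm.
> 2. For $g=1,\dots,D$:
>    - Run Certify$(g)$ from scratch. If it returns $\perp$, or $a$ is not $g$-settled on the returned box $Q$, leave the loop.
>    - Replace $a$ by the common value of $\pi_g^z(a)$ over $z\in Q$. The player has now *completed* stage $g$.
> 3. **Pull** $a$.

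We call the players' estimates *$\varepsilon$-accurate* if, for every player, arm and stage,
$$|\hat p_a-p_a|\le\max\Big\{\varepsilon(n_\ell),\ \frac{|p_a-\tau_\ell|}{4D}\Big\}.\tag{2}$$
The radius may depend on $n_\ell$ because exploration is slower when few places are open. The players do not know $n_\ell$, and $\hat n$ serves as a certified lower bound on it.

**Lemma 6 (Certificates are correct and nested).** Suppose the estimates are $\varepsilon$-accurate.

(a) Certify follows the true search until it stops. Every bit $(a,\ell)$ that it pins is correct and satisfies $|p_a-\tau_\ell|>4D\varepsilon(n_\ell)$.

(b) Suppose one player's Certify$(g')$ returns a box $Q'$, and let $g<g'$. Then every player's Certify$(g)$ returns a box, and it pins every bit of stages $1,\dots,g$ that $Q'$ pins.

*Proof.* (a) We induct on $\ell$, also maintaining that $\hat n\le n_\ell$ when iteration $\ell$ begins. Put $d=|p_a-\tau_\ell|$. If $d\le4D\varepsilon(n_\ell)$, then (2) gives $|\hat p_a-\tau_\ell|\le(4D+1)\varepsilon(n_\ell)$, so the bit is not pinned. Otherwise the error is at most $d/(4D)$, so $\hat p_a$ is on the correct side of the cut. Hence $N^-\le N(\tau_\ell)\le N^+$. Any direction taken is therefore correct, and afterwards $\hat n\le n_{\ell+1}$.

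(b) Mark the quantities of the run Certify$(g')$ with primes. We induct on $\ell$, maintaining $\hat n\ge\hat n'$. If $Q'$ pins $(a,\ell)$, then by (a) and (2) both players have error at most $d/(4D)$ on arm $a$. Thus
$$|\hat p_a-\tau_\ell|\ge\frac{4D-1}{4D+1}\,|\hat p'_a-\tau_\ell|>\frac{\lambda_{g'}\,\varepsilon(\hat n')}{1+1/D}\ge\lambda_g\,\varepsilon(\hat n),$$
and the unprimed run pins the bit too. So its $N^-$ is no smaller and its $N^+$ is no larger. It takes the same direction, and $\hat n\ge\hat n'$ is preserved. ∎

**Theorem 7.** In a round with $\varepsilon$-accurate estimates, StableAssign causes no collision. The regret of such a round is at most a nonnegative random variable $W$ that depends only on $p$, $\varepsilon$ and the shared randomness, and
$$\mathbb E W=O\big(L^7\,n\,\varepsilon(n)+L/T\big).$$

*Proof.* By Lemma 6(a) every returned box contains $z^*$, so each player follows its trajectory until it stops. Suppose two players pull the same arm $a$ after completing $g$ and $g'\ge g$ stages.

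- If $g'=g$, their trajectories meet at stage $g$, which is impossible.
- If $g'=g+1$, then $a\in S_g\cap S_{g+1}$, so $\pi_{g+1}$ fixes $a$. Again the trajectories meet at stage $g$.
- If $g'\ge g+2$, then $a$ is $g'$-settled, hence $(g+1)$-settled, on the second player's box from Certify$(g')$. By Lemma 6(b), the first player's Certify$(g+1)$ returns a box on which $a$ is $(g+1)$-settled. That player would have completed stage $g+1$.

So there is no collision. The regret bound is proved in Appendix B.1. ∎

**Why is the regret small?** Near cut $\ell$, only $O(\rho_\ell n_\ell)$ arms in expectation have uncertain membership in the padded set. By Lemma 4 each of them disturbs only $O(L^2)$ moves. The disturbance can double at each later stage, but the cost of a mistake halves. Stage $\ell$ therefore costs about $\rho_\ell n_\ell\Gamma_{\ell-1}$, and Lemma 3 cancels the width $\Gamma_{\ell-1}$.

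### 3.4 Application to multi-player bandits

In round $t$, each player runs StableAssign on its own empirical means, taking $\hat p_a=0$ for arms it has not sampled. The radius is
$$\varepsilon_t(x)=15\sqrt{\frac{mhL}{xt}}.$$
There is no separate exploration phase. A player who starts on a high-priority arm leaves it only after learning enough about it.

**Lemma 8 (The test supplies the exploration).** With probability at least $1-(KT)^{-2}$, the estimates are $\varepsilon_t$-accurate in every round $t\le T$.

*Proof.* Condition on $\xi_1,\dots,\xi_D$. For a player $i$, a stage $\ell$ and an arm $a$ with $p_a\in I_{\ell-1}$, call a round *eligible* if $i$ starts on $a$ and $a\in S_0\cap\dots\cap S_{\ell-1}$.

Exactly $h+m_{\ell-1}$ arms have mean below $\beta_{\ell-1}$. If $a$ is among the first $m_{\ell-1}$ of them in priority, then at least $h$ arms are sorted after $a$ at every stage up to $\ell-1$. So rounds are independently eligible with probability at least
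$$\frac1m\cdot\frac{m_{\ell-1}}{h+m_{\ell-1}}\ \ge\ \nu_\ell:=\frac{n_\ell}{2mh}.$$

By the Hoeffding and Chernoff bounds and a union bound, both of the following hold except with probability $(D+2)(KT)^{-4}\le(KT)^{-2}$.

- Every empirical mean based on $s$ samples has error at most its *width* $\min\{1,\sqrt{3L/s}\}$.
- For all $(i,a,\ell)$ as above and all $t$ with $\nu_\ell t\ge100L$, at least $\nu_\ell t/4$ rounds before $t$ are eligible.

On this event we show, by induction on $t$, that all widths are bounded by the right side of (2).

It suffices to treat $p_a\in I_{\ell-1}$. Otherwise $p_a\in I_{k-1}\setminus I_k$ for some $k<\ell$. Then $\tau_k$ lies between $p_a$ and $\tau_\ell$, and $n_k\ge n_\ell$, so the bound for $k$ implies the bound for $\ell$.

If $\nu_\ell t<100L$, then $\varepsilon_t(n_\ell)\ge1$ and there is nothing to prove. Otherwise, if $i$ pulled $a$ in every eligible round before $t$, its width is at most $\sqrt{12L/(\nu_\ell t)}\le\varepsilon_t(n_\ell)$.

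In the remaining case, $i$ moved off $a$ in some eligible round $t'<t$. Let $k$ be the first stage at which it moved in that round. Then $k\ge\ell$, $a\in S_{k-1}\setminus S_k$, and $a$ was $k$-settled on the box $Q$ returned by Certify$(k)$. We claim that $Q$ pins a bit $(a,j)$ with $|p_a-\tau_j|\le|p_a-\tau_\ell|$.

*Suppose stage $\ell$ goes up.* If $(a,\ell)$ is not pinned, both tables obtained from $z^*$ by setting this bit lie in $Q$, and both have $a\in S_{\ell-1}(z)$. With the bit equal to 1, arm $a$ keeps tier 1 at stage $\ell$ and no arm's tier rises, so $a\in S_\ell(z)$. With the bit equal to 0, arm $a$ has tier 0 while $N^-\ge m$ other arms have positive tier, so $a\notin S_\ell(z)$. Then $a$ is not $\ell$-settled, a contradiction. So we can take $j=\ell$.

*Suppose stage $\ell$ goes down.* Then $\beta_k=\tau_j\le\tau_\ell$ for some $j\le k$, and $a\notin S_k$ gives $p_a<\tau_j$. If $(a,j)$ is not pinned, change this bit of $z^*$ to 1. The new table lies in $Q$ and has $a\in S_{k-1}(z)\cap S_k(z)$. So $\pi_k^z(a)=a\ne\pi_k(a)$, again a contradiction. This proves the claim.

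By Lemma 6(a) in round $t'$, we have $|p_a-\tau_j|>4D\varepsilon_{t'}(n_j)$. The induction hypothesis then bounds the width in round $t'$ by $|p_a-\tau_j|/(4D)\le|p_a-\tau_\ell|/(4D)$. Widths never increase, so the bound holds in round $t$. ∎

**Theorem 9 (Upper bounds).** For all $1\le m<K\le T$,
$$\mathsf{Dec}=O\big(L^{15/2}\sqrt{mhnT}\big),\qquad
\mathsf{Full}=O\big(L^{15/2}\,n\sqrt T\big),\qquad
\mathsf{Cen}=O\big(L^{15/2}\sqrt{hnT}\big).$$
The two decentralized strategies never collide, with probability at least $1-(KT)^{-2}$.

*Proof.* For $\mathsf{Dec}$, sum Theorem 7 over the rounds on the event of Lemma 8. The complementary event contributes at most $mT(KT)^{-2}\le1$.

For $\mathsf{Full}$, use $\varepsilon_t(x)=3\sqrt{L/t}$. Accuracy then follows directly from Hoeffding's inequality.

For $\mathsf{Cen}$, the controller simulates all players on pooled estimates, and pulls arbitrary distinct arms if the simulation collides. The proof of Lemma 8 applies with eligibility no longer referring to a particular player. This multiplies $\nu_\ell$ by $m$, so we may use $\varepsilon_t(x)=15\sqrt{hL/(xt)}$. ∎

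Because the players do not collide, these guarantees hold whatever feedback a collision would produce.

## 4 Lower bounds

Consider the case of one spare arm. If some arm becomes slightly worse, somebody must move onto the spare arm. No player has enough samples to watch all arms, so different changes must be handled by different players. When two changes occur together, each of these players misses the other change, and they collide. We now make this argument precise for general $h$.

Fix a strategy. Let $\omega$ consist of the shared randomness and a uniformly random round. Given $\omega$, the players' actions are independent. Conditionally on $\omega$, define:

- $x_{i,a}$, the probability that player $i$ pulls $a$ in that round;
- $s_a$, the probability that exactly one player pulls $a$;
- $c_a=\sum_ix_{i,a}-s_a$, the expected number of players who collide on $a$.

Then
$$\sum_a(s_a+c_a)=m,\qquad \frac{\text{regret}}T=\mathbb E_\omega\Big[\sum_{j\le m}p_{(j)}-\sum_ap_as_a\Big].\tag{3}$$

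**Lemma 10 (Owners).** If $s_a\ge0.99$, then $x_{i,a}\ge0.9$ for some player $i$.

*Proof.* Suppose all $x_{i,a}<0.9$. Nobody pulls $a$ with probability at most $0.01$. Take the shortest prefix of players who all avoid $a$ with probability at most $1/2$. By minimality this probability exceeds $0.05$, so the other players all avoid $a$ with probability at most $0.2$. Then both groups pull $a$ with probability at least $0.4$, contradicting $s_a\ge0.99$. ∎

**Theorem 11.** If $h\le K/10$, then $\mathsf{Dec}=\Omega(\sqrt{hKT})$.

*Proof.* Let $\Delta=\frac1{25}\sqrt{K/(hT)}\le\frac1{25}$. For a set $B$ of arms, *instance $B$* has mean $\frac12-\Delta$ on $B$ and $\frac12$ elsewhere. Superscripts will indicate the instance. Suppose the regret is at most $10^{-3}h\Delta T$ on every instance.

If $|B|=h$, the bracket in (3) equals
$$\frac12\sum_ac_a^B+\Delta\sum_{a\in B}s^B_a\ \ge\ \Delta\Big(\sum_ac_a^B+\sum_{a\in B}s_a^B\Big)=\Delta\sum_{a\notin B}(1-s^B_a).\tag{4}$$

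Each player has $x^\emptyset_{i,a}>1/2$ for at most one arm. So there is a set $V=V(\omega)$ of $h$ arms on which all $x^\emptyset_{i,a}\le1/2$. Draw $b$ uniformly from $V$. Independently, draw two independent uniform $h$-subsets $B,B'$ of the arms. Let $i$ be the first player maximizing $x^B_{i,b}$, and $i'$ the first player maximizing $x^{B'}_{i',b}$.

*Both players usually own $b$.* By (4), $\mathbb E[(1-s_b^B)\mathbf 1\{b\notin B\}]\le10^{-3}$. Also $\Pr[b\in B]\le0.1$. Markov's inequality and Lemma 10 give $x^B_{i,b}\ge0.9$ with probability at least $0.8$. The same holds for $x^{B'}_{i',b}$.

*Each usually misses the other's change.* Condition on $(\omega,b,B)$. This fixes $i$ and leaves $B'$ uniform. Player $i$ takes $T$ samples in total, and each arm lies in $B'$ with probability $h/K$. By Lemma 2, the divergence of its history from instance $B$ to instance $B\cup B'$ has expectation at most $6\Delta^2Th/K<0.01$. The same bound holds from instance $\emptyset$ to instance $B'$, and symmetrically for $i'$. By Markov's inequality, each such divergence exceeds $0.18$ with probability less than $0.06$. So each of the inequalities
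$$|x^B_{i,b}-x^{B\cup B'}_{i,b}|\le0.3,\qquad
|x^{B'}_{i',b}-x^{B\cup B'}_{i',b}|\le0.3,\qquad
|x^\emptyset_{i,b}-x^{B'}_{i,b}|\le0.3$$
fails with probability less than $0.06$.

*They collide.* With probability at least $0.4$, both ownership statements and all three inequalities hold. The third inequality then gives $x^{B'}_{i,b}\le0.8$, so $i\ne i'$. By the first two, in instance $B\cup B'$ each of these players pulls $b$ with probability at least $0.6$. By independence, $c_b^{B\cup B'}\ge2\cdot0.36=0.72$.

All means are at least $1/4$, so each colliding player adds at least $1/4$ to the regret. The regret on instance $B\cup B'$, averaged over $B$ and $B'$, is thus at least $\frac14\cdot0.4\cdot0.72\cdot hT$. This exceeds $10^{-3}h\Delta T$, a contradiction. ∎

The remaining regimes follow from standard constructions. The centralized case of part (a) below is known; see, for example, Lattimore et al. (2018). Appendix B.2 proves both parts in the form we need.

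**Lemma 12.** (a) If $m\le K/16$, then $\mathsf{Cen}$ and $\mathsf{Dec}$ are $\Omega(\sqrt{mKT})$. (b) For all $m<K$, each of $\mathsf{Cen}$, $\mathsf{Full}$ and $\mathsf{Dec}$ is $\Omega(n\sqrt T)$.

**Corollary 13 (The price of no communication).** For all $1\le m<K\le T$,
$$\mathsf{Full}=\tilde\Theta(n\sqrt T),\qquad\mathsf{Cen}=\tilde\Theta(\sqrt{hnT}),\qquad\Omega(\sqrt{mhT})\le\mathsf{Dec}\le\tilde O(\sqrt{mhnT}).$$
Hence $\mathsf{Dec}/\mathsf{Cen}=\tilde O(\sqrt m)$ for every $K$, and $\mathsf{Dec}/\mathsf{Cen}=\tilde\Theta(\sqrt m)$ when $K-m$ is bounded.

*Proof.* The upper bounds are Theorem 9, and the lower bound on $\mathsf{Full}$ is Lemma 12(b). If $m\le K/16$, Lemma 12(a) gives the other two lower bounds.

If $m>K/16$, then $h\le16n$, so Lemma 12(b) gives the bound on $\mathsf{Cen}$. For $\mathsf{Dec}$, use Theorem 11 when $h\le K/10$. Otherwise $n\ge K/16$, and Lemma 12(b) suffices. ∎

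## 5 Conclusion

Adaptive cuts and local stability tests let $m$ players who cannot communicate come within a factor $\tilde O(\sqrt m)$ of a central controller, and this factor cannot be improved in general. They also give the minimax rate under full feedback.

When $m$ and $K-m$ are both large, our bounds on $\mathsf{Dec}$ differ by a factor $\sqrt n$, so they do not determine it for each individual pair $(m,K)$. We have not optimized running time or logarithmic factors. For fixed $K$, the bound of Bubeck et al. (2021) has a better power of $\log T$.

## Organization of the Appendix

Appendix A constructs the matching rule of Lemma 4. Appendix B proves the regret bound of Theorem 7 and then Lemma 12.

## A Stable matching by hashing

The rule runs through blocks $j=\lceil\log_2K\rceil,\dots,1,0$, each of $30L$ steps. Let $M=O(L^2)$ be the total number of steps. A step of block $j$ hashes all arms independently and uniformly into $2^j$ bins. In each bin that contains remaining elements of both $A$ and $B$, it matches the smallest-index element of each and removes the two. Anything left after the last step is matched in index order.

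*Proof of Lemma 4.* We first show that, for the fixed input, nothing is left after the last step with high probability.

Let $s$ be the number of remaining elements on each side, and suppose $s\le2^j$ when block $j$ begins. While $s>2^{j-1}$, each bin receives elements of both sides with probability at least $(1-e^{-1/2})^2>0.15$. A step then removes at least $0.15s$ pairs in expectation. So $\mathbb E[s\,\mathbf 1\{s>2^{j-1}\}]$ shrinks by a factor $0.85$ per step. The block ends with $s>2^{j-1}$ with probability at most $K\cdot0.85^{30L}\le K(KT)^{-4}$. There are at most $K$ blocks, so $s=0$ at the end with probability at least $1-(KT)^{-2}$. Assume this event.

The steps make sense for arbitrary pairs of sets if the two sides are treated as separate copies of the arms. Write $(A_1,B_1)\preceq(A_2,B_2)$ when $A_1\subseteq A_2$ and $B_1\supseteq B_2$.

Each step preserves this order. An element of $A_1$ survives exactly when its bin has no element of $B_1$ or has a smaller element of $A_1$. In either case it also survives in $A_2$. The argument for an element of $B_2$ is symmetric.

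Every input that agrees with $(A,B)$ outside $Z$ lies between the extremes
$$(A_1,B_1)=(A\setminus Z,\ B\cup Z)\quad\text{and}\quad(A_2,B_2)=(A\cup Z,\ B\setminus Z),$$
and it stays between them throughout the run. Each step preserves the difference between the sizes of the two sides. Hence $|A_2\setminus A_1|+|B_1\setminus B_2|=2|Z|$ at all times.

So in each step the extremes differ in at most $2|Z|$ bins. In every other bin, all these runs have the same contents and match the same pair. Therefore all but $2M|Z|$ pairs of the matching of $(A,B)$ occur in every run. Arms outside $A\cup B\cup Z$ never have a partner. At most $4M|Z|+|Z|\le5M|Z|$ arms remain. ∎

## B Omitted Proofs

### B.1 The regret bound of Theorem 7

Use the notation of Section 3.1 with $r_\ell=45D\varepsilon(n_\ell)$. Let $J\in\{0,\dots,D\}$ be the largest number such that $\rho_1,\dots,\rho_J\le1/2$. Let $Q^*$ be the box that pins $(a,\ell)$ to its true value whenever $\ell\le J$ and $a\notin F_\ell$. Until Step 5 we condition on $\xi_1,\dots,\xi_D$, which fixes these objects.

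**Step 1: for $g\le J$, every player's Certify$(g)$ returns a box, and it pins all bits of stages $1,\dots,g$ that $Q^*$ pins.**

We induct on $\ell$, maintaining $\hat n\ge n_\ell/2$. For $a\notin F_\ell$, accuracy gives
$$|\hat p_a-\tau_\ell|\ge\tfrac34\cdot45D\,\varepsilon(n_\ell)>8eD\sqrt2\,\varepsilon(n_\ell)\ge\lambda_g\,\varepsilon(\hat n),$$
so the bit is pinned. If the stage goes up, the best $m$ arms lie outside $F_\ell$ by Lemma 3(b), so $N^-\ge m$. If it goes down, then $f_\ell=m_\ell$ and $N^+\le N(\tau_\ell)+|F_\ell|\le m-m_\ell/2$. In both cases the run continues with $\hat n\ge n_{\ell+1}/2$.

**Step 2: few arms have uncertain membership.**

For $k\le J$, let $Z_k$ be the set of arms whose membership in $S_k(z)$ varies over $z\in Q^*$. We show that, in expectation over the priorities,
$$\mathbb E|Z_k|\le6\sum_{\ell\le k}\rho_\ell n_\ell.\tag{5}$$

Use superscripts $+$ and $-$ for the quantities $F_\ell,f_\ell,\rho_\ell,n_\ell$ of the stages that created $\beta_k$ and $\alpha_k$. For an original endpoint, take $F=\emptyset$ and omit the corresponding terms. By Lemma 3(b), the ranks in $F^+$ are less than $m$ and those in $F^-$ are greater than $m$.

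Let $a\in F^+$. Its tier is at least 1 throughout $Q^*$. At least $K-N(\beta_k)-|F^+|\ge h+f^+/2$ other arms are pinned below $\beta_k$, and these have tier at most 1. If $h$ of them have lower priority than $a$, then $a\in S_k(z)$ for all $z\in Q^*$. This fails with probability at most $h/(h+f^+/2)$. Since $f^+=m_k$,
$$\mathbb E|Z_k\cap F^+|\le\rho^+f^+\frac h{h+f^+/2}\le\rho^+\min\{m_k,2h\}\le2\rho^+n^+.$$

Let $a\in F^-$. Its tier is at most 1 throughout $Q^*$. Write $m-w$ for the number of arms pinned at or above $\beta_k$, so that $1\le w\le m_k+|F^+|\le\frac32m_k$. At least
$$N(\alpha_k)-|F^-|-(m-w)\ge w-1+f^-/2$$
further arms are pinned at or above $\alpha_k$. If $w$ of them have higher priority than $a$, then $a\notin S_k(z)$ for all $z\in Q^*$. This fails with probability at most $w/(w+f^-/2)$. Since $f^-\le h+1$,
$$\mathbb E|Z_k\cap F^-|\le\rho^-\min\{f^-,2w\}\le\rho^-\min\{h+1,3m_k\}\le3\rho^-n^-.$$

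Arms outside $F^+\cup F^-$ have fixed tiers, hence a fixed relative order. The set $S_k(z)$ contains an initial segment of them, whose length varies by at most $|Z_k\cap(F^+\cup F^-)|$. So $|Z_k|\le2|Z_k\cap(F^+\cup F^-)|$, which gives (5).

**Step 3: few arms are unsettled.**

Let $\mathcal G$ be the event that the conclusion of Lemma 4 holds for the true input at all $D$ stages. It fails with probability at most $D(KT)^{-2}$.

Let $U_k$ be the set of arms that are not $k$-settled on $Q^*$. These sets increase with $k$, and $U_0=Z_0=\emptyset$. An arm of $U_k$ lies in $U_{k-1}\cup\pi_k(U_{k-1})$, or else its image under $\pi_k^z$ varies over $Q^*$. All inputs to the matching at stage $k$ agree outside $Z_{k-1}\cup Z_k$. So on $\mathcal G$,
$$|U_k|\le2|U_{k-1}|+5M\big(|Z_{k-1}|+|Z_k|\big).$$
Unrolling gives $|U_k|\le10M\sum_{j\le k}2^{k-j}|Z_j|$. By (5),
$$\mathbb E\big[|U_k|\mathbf 1_{\mathcal G}\big]\le120M\sum_{\ell\le k}2^{k-\ell}\rho_\ell n_\ell.\tag{6}$$

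**Step 4: settled arms are handled correctly.**

Let $S^*$ be the set of the $m$ best arms and $P$ the set of pulled arms. There is no collision, so $|P|=m$ and the regret of the round is
$$\sum_{a\in P\triangle S^*}|p_a-p_{(m)}|.$$
Let $k\le J$, and let $a\notin U_k$ have $p_a\in I_{k-1}\setminus I_k$. We show that $a\notin P\triangle S^*$.

If $p_a\ge\beta_k$, then $a$ lies in $S^*$ and in all of $S_k,\dots,S_D$. Consider the player whose trajectory has $a_k=a$. Applying Definition 5 backwards shows that $a_{g-1}$ is $g$-settled on $Q^*$ for every $g\le k$. By Step 1 this player completes stage $k$. Later stages fix $a$, so $a\in P$.

If $p_a<\alpha_k$, then $a$ lies outside $S^*$ and outside all of $S_k,\dots,S_D$. A player who pulls $a$ must have stopped there after completing $g<k$ stages. But $a$ is $(g+1)$-settled on $Q^*$, so by Step 1 the player would have continued. Hence $a\notin P$.

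Thus an arm of $P\triangle S^*$ with mean in $I_{k-1}\setminus I_k$ belongs to $U_k$, and it costs at most $\Gamma_{k-1}$. An arm with mean in $I_J$ costs at most $\Gamma_J$. Exactly $m_J$ arms of $S^*$ have mean in $I_J$, so
$$|P\triangle S^*|=2|S^*\setminus P|\le2\min\{h,\ m_J+|U_J|\}\le2n_{J+1}+2|U_J|.$$
The regret is therefore at most
$$3\sum_{k\le J}\Gamma_{k-1}|U_k|+2n_{J+1}\Gamma_J.$$
Define $W$ to be this quantity on $\mathcal G$, and $m$ otherwise.

**Step 5: averaging.**

If $J<D$, then $\rho_{J+1}>1/2$, so $2n_{J+1}\Gamma_J\le4\rho_{J+1}n_{J+1}\Gamma_J$. If $J=D$, this term is at most $2/T$ by (1). Combining (1) and (6),
$$\mathbb E[W\mid\xi_1,\dots,\xi_D]\le O(MD)\sum_{\ell=1}^D\rho_\ell n_\ell\Gamma_{\ell-1}+O(D/T).$$

The quantities $n_\ell$ and $\Gamma_{\ell-1}$ are determined by $\xi_1,\dots,\xi_{\ell-1}$, and $x\varepsilon(x)$ increases with $x$. So Lemma 3(a) gives
$$\mathbb E[\rho_\ell n_\ell\Gamma_{\ell-1}]\le360D^2L\,n\,\varepsilon(n).$$
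Hence $\mathbb EW=O(MD^4L\,n\,\varepsilon(n)+D/T)$. Substituting $M=O(L^2)$ and $D=O(L)$ completes the proof. ∎

### B.2 Proof of Lemma 12

**(a)** We prove the bound for a controller who makes $m$ pulls per round with repetitions allowed, sees every sample, and is paid once for each distinct arm pulled. Such a controller can simulate both models.

Form $m$ disjoint groups of $G=\lfloor K/m\rfloor\ge16$ arms. In each group, one uniformly random *special* arm has mean $\frac12+\Delta$, where $\Delta=\sqrt{G/(192T)}\le\frac14$. All other arms have mean $\frac12$.

Fix one group and the special arms of the other groups. Reveal the pulls one at a time, and stop after the group's $4T$-th pull or at the horizon. Let $Y_a$ count the pulls of arm $a$ up to then, and let $\mathbb E_0$ refer to the instance in which this group has no special arm. By Lemma 2, when $a$ is special,
$$\mathbb E\min\{Y_a,T\}\le\mathbb E_0Y_a+T\sqrt{3\Delta^2\,\mathbb E_0Y_a}.$$
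The average of $\mathbb E_0Y_a$ over the group is at most $4T/G$. By concavity, the right side averages to at most $T/4+T/4$.

At most $m/4$ groups receive more than $4T$ pulls. So the expected number of pairs (round, special arm pulled in that round) is at most $mT/2+mT/4$. The regret is at least $\Delta mT/4=\Omega(\sqrt{mKT})$.

**(b)** Let $\Delta=1/(20\sqrt T)$. Take $m-n$ arms of mean 1, $h-n$ arms of mean 0, and $n$ pairs of arms with means $\frac12\pm\Delta$. Orient the pairs independently and uniformly. With $S^*$ the optimal set, the bracket in (3) equals
$$\sum_{a\in S^*}\big(p_a-\tfrac12\big)(1-s_a)+\sum_{a\notin S^*}\big(\tfrac12-p_a\big)s_a+\tfrac12\sum_ac_a.$$
All terms are nonnegative. The first arm $a$ of a pair contributes at least $\Delta(1-s_a)$ when it is the better arm. It contributes at least $\Delta(s_a+c_a)=\Delta\sum_ix_{i,a}$ when it is the worse arm.

Fix $\omega$ and the orientations of the other pairs. In all three models, a single player or the controller sees at most $T$ samples of each arm. By Lemma 2, reversing the pair changes the law of its history by a divergence of at most $48T\Delta^2=0.12$. So it changes any probability by less than $0.3$.

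Consider the orientation in which $a$ is better. If $s_a<0.99$, then $a$ contributes at least $0.01\Delta$. Otherwise the controller, or by Lemma 10 some player, pulls $a$ with probability at least $0.9$. It then does so with probability at least $0.6$ in the reverse orientation, where $a$ contributes at least $0.6\Delta$.

Each pair therefore contributes at least $0.005\Delta$ per round on average, and the regret is $\Omega(n\Delta T)=\Omega(n\sqrt T)$. ∎
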